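\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\avg}{avg}

\title{Optimal Regret for Cooperative Bandits with Adversarial Corruptions Takes $\Theta(\log T\,\log^*V)$ Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $V$ agents who play a common stochastic bandit with $K\ge V$ arms for $T$ rounds, while an adaptive adversary corrupts their rewards by an unknown total amount $C$. The known communication-efficient algorithms for this problem have a $\log^2T$ factor in their gap-dependent regret. We give an algorithm whose expected regret has the optimal order $O(\E[C]+\sum_{i\ne i^*}\log(VT)/\Delta_i)$. Each agent incurs only a $1/V$ share of this bound, and the agents communicate in $O(\log T\log^*V)$ rounds, where $\log^*$ is the iterated logarithm. We prove a matching lower bound: every algorithm with this regret needs $\Omega(\log T\log^*V)$ communication rounds, even on a fixed instance that is never corrupted. More generally, for large $T$ we determine the number of rounds needed to come within a given factor of the optimal stochastic term. Our algorithm also has a high probability guarantee that strengthens the main theorem of \cite{LLL}.
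\end{abstract}

\section{Introduction}

Agents who face the same multi-armed bandit (MAB) can divide the cost of exploration among themselves. When the rewards are stochastic, they can do so with very little communication: they identify the best arm together and then play it in silence. Applications such as recommendation and advertising are exposed to fraudulent feedback, however, and the arm that was identified may be the wrong one. Robust agents must therefore keep checking the arms they have rejected. These checks cost both regret and communication.

Liu, Li and Li \cite{LLL} introduced the cooperative problem with adversarial corruptions. With $O(K\log T)$ communication, their algorithm has regret
\begin{equation}\label{eq:source}
O\left(VC+\frac{K\log T\,\log((VK\log T)/\delta)}{\Delta_{\min}}\right)
\end{equation}
with probability $1-\delta$. Later work removed the factor $V$ from the first term and refined the dependence on the gaps \cite{Ghaffari,HuChen}. The expected regret of all these algorithms is still a logarithmic factor above the lower bound. This paper removes that factor and determines how often the agents must communicate in order to do so.

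\subsection{Problem Setting}\label{sec:setting}

We use the model of \cite{LLL}, including its assumption $V\le K$. Let $K,T\ge2$. Arm $i$ has an unknown distribution on $[0,1]$ with mean $\mu_i$. Round $t=1,\dots,T$ has three stages.
\begin{itemize}
\item A stochastic reward vector $r^S_v(t)\in[0,1]^K$ is drawn for each agent $v$, independently of the other agents and of the past.
\item The adversary sees these vectors and the whole past, and replaces them by $r_v(t)\in[0,1]^K$. It may randomize. It does not see the agents' random choices for round $t$.
\item Agent $v$ pulls an arm $i_v(t)$ and observes that coordinate of $r_v(t)$.
\end{itemize}
Let $i^*$ be an optimal arm, $\Delta_i=\mu_{i^*}-\mu_i$, and $c_v(t)=\|r_v(t)-r^S_v(t)\|_\infty$. The corruption level, the individual regret and the regret are
\[
C=\sum_{t=1}^T\sum_{v=1}^Vc_v(t),\qquad R_{v,T}=\sum_{t=1}^T\Delta_{i_v(t)},\qquad R_T=\sum_{v=1}^VR_{v,T}.
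\]
Let $\Delta_{\min}$ be the smallest positive gap, and put
\[
\bar\Delta_i=\max\{\Delta_i,\Delta_{\min}\},\qquad H=\sum_{i\ne i^*}1/\bar\Delta_i .
\]
Thus $K-1\le H\le K/\Delta_{\min}$, and $H=\sum_{i\neq i^*}1/\Delta_i$ when the optimal arm is unique.

At the end of a round, each agent decides from its own information whether to speak. If some agent does, the round is a \emph{communication round}, and the agents may exchange messages without delay. Otherwise nobody receives anything. We count communication rounds and also transmitted \emph{words}, where a word is one number or index. The $O(K\log T)$ cost of \cite{LLL} is a count of words in this sense.

We write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to at most $1$. As a factor in asymptotic notation it is read as at least $1$. Hidden constants are absolute unless stated otherwise.

\subsection{Related Work}

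\textbf{Multi-agent MAB.} Without corruption, near-centralized regret is possible with little communication \cite{WHCW}. Yang et al.\ \cite{Yang} obtain optimal individual regret at a communication cost that does not depend on $T$. Lower bounds on the number of rounds are known for collaborative best arm identification \cite{TZZ} and regret minimization \cite{KZ}. They use families of uncorrupted instances with small gaps. Our lower bound holds on one instance with constant gaps, and its cause is the robustness requirement.

\textbf{Stochastic Bandits with Corruption.} The single-agent model is due to Lykouris et al.\ \cite{LMP}. Gupta et al.\ \cite{GKT} made the corruption term additive by sampling arms at random within growing epochs. Tsallis-INF \cite{ZS} has expected regret $O(C+H\log T)$ when the optimal arm is unique, but it updates its distribution after every pull. Both terms are necessary \cite{LR,LMP,GKT}.

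For several agents, Ghaffari et al.\ \cite{Ghaffari} replaced $VC$ by $C$ in \eqref{eq:source}. The strongest gap-dependent result that we know is Theorem~2 of Hu and Chen \cite{HuChen}. With $O(\log(VT))$ rounds, it bounds the expected regret of each agent by $1/V$ times
\begin{equation}\label{eq:huchen}
O\Bigg(C+\sum_{\Delta_i>0}\frac{\log(VT)\log(KVT)}{\Delta_i}+\frac{K\log(1/\Delta_{\min})\log(KV/\Delta_{\min})}{\Delta_{\min}}\Bigg).
\end{equation}
The extension to networks in \cite{HWC} also has a squared logarithm, and Shi \cite{Shi} gives gap-free bounds for vector rewards. Hu and Chen also prove a lower bound for batched algorithms on a static grid. That bound does not cover agents who adapt between messages or choose when to speak.

\textbf{Origins of our techniques.} Random sampling within epochs and the geometric discounting of past corruption come from \cite{GKT}. Active and bad sets, reactivation and the allocation of arms to agents follow \cite{LLL}. Giving all spare pulls to the empirically best arm follows \cite{HuChen}. Auer and Chiang \cite{AC} retest rejected arms cheaply, and their lower bound changes an arm in an interval where it is rarely pulled. Sample sizes that grow like a tower appear in the $\log^*$-round identification algorithms of \cite{AAAK}, and walks that step back after a failed test appear in \cite{FRPU}.

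\subsection{Contributions}
\begin{itemize}
\item We show that regret $O(\E[C]+H\log(VT))$ requires $\Omega(\log T\log^*V)$ communication rounds (Theorem~\ref{thm:lb}). The bound allows messages of any length, shared randomness, adaptive message times and inference from silence.
\item We give a corruption-agnostic algorithm with $\E[R_{v,T}]=O((\E[C]+H\log(VT))/V)$ that uses $O(\log T\log^*V)$ rounds on every run (Theorem~\ref{thm:ub}). For a unique optimal arm, this removes one logarithm and the whole last term from \eqref{eq:huchen}. The same algorithm improves \eqref{eq:source} at the same communication cost.
\item The two bounds match along the trade-off. If the stochastic term may be $\alpha H\log(VT)$, with $\alpha$ between a large constant and a small multiple of $V$, then $\Theta((1+\log^*V-\log^*\alpha)\log T)$ rounds are necessary and sufficient (Corollary~\ref{cor}).
\end{itemize}

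\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& Expected regret & Rounds\\
\midrule
Liu, Li and Li \cite{LLL} & $VC+K\log^2T/\Delta_{\min}$ & $O(\log T)$\\
Ghaffari et al.\ \cite{Ghaffari} & $C+K\log^2T/\Delta_{\min}$ & $O(\log T)$\\
Hu and Chen \cite{HuChen} & $C+H\log^2T+\widetilde O(K/\Delta_{\min})$ & $O(\log T)$\\
Theorem~\ref{thm:ub} & $C+H\log T\log\log V$ & $O(\log T)$\\
Theorems~\ref{thm:lb} and~\ref{thm:ub} & $C+H\log T$ & $\Theta(\log T\log^*V)$\\
\bottomrule
\end{tabular}
\caption{Orders of regret for a unique optimal arm, with $V$ large and $T\ge K\ge V$.}
\end{table}

\section{Lower Bound}

Call an algorithm for horizon $T$ \emph{$(\alpha,\beta)$-robust} if
\[
\E[R_T]\le\beta\,\E[C]+\alpha H\ln(VT)
\]
for every Bernoulli instance and every adversary.

\begin{theorem}\label{thm:lb}\textbf{(Lower bound)}
There is an absolute constant $c_0$ with the following property. Let $\alpha,\beta\ge1$ and $K\ge V\ge c_0\alpha\beta\ln(2\beta)$, and let $T$ be sufficiently large in terms of $K,\alpha,\beta$. On the Bernoulli instance with means $(\frac12,\frac14,\dots,\frac14)$ and no corruption, every $(\alpha,\beta)$-robust algorithm uses in expectation at least
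\[
\frac{\big(1+\log^*V-\log^*(\alpha\beta)\big)\ln T}{c_0\ln(2\beta)}
\]
communication rounds.
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:lb}. Its adversary hides the best arm up to some round $t$. It then lets each agent see one true reward of that arm, and corrupts only the agents who have seen one. This is cheap until many agents have tried the arm, so a robust algorithm must get many agents to try it within $O(t)$ rounds. Without corruption, it can afford only a few such trials. We show that one communication round can at most exponentiate the number of agents involved, so about $\log^*V$ rounds are needed at a typical scale of $t$.
\end{remark}

\section{Our Algorithm}

Algorithm~\ref{alg:main} has a confidence parameter $\kappa\ge256$ and a minimum team size $g\in[V]$. Optimal regret is obtained with $\kappa=256$ and $g=V$. Define
\[
L=\lceil\log_2T\rceil,\qquad \lambda=400\kappa L+4\ln V,\qquad w_0=\kappa,\qquad w_{k+1}=e^{w_k/16}.
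\]
Let $q(z)$ be the least $q\in\{1,2,4,\dots\}$ with $w_q\ge z$.

Epoch $\tau$ has $\ell_\tau=2^{\tau-1}\ell_1$ rounds, where $\ell_1$ is the least power of two that is at least $128K\lambda/V$. There are at most $L$ epochs. The \emph{budget} of epoch $\tau$ is $N_\tau=V\ell_\tau/128$, so $K\lambda\le N_1\le2K\lambda$.

Agent $1$ acts as the leader. It maintains an \emph{incumbent} arm $b_\tau$, a partition of $[K]$ into an active set $\cA(\tau)$ and a bad set $\cB(\tau)$, and a \emph{quota} $n_i(\tau)$ for every arm. Each arm is a task. There is also a task $0$, which estimates the mean of the incumbent and has quota $n_0(\tau)=N_\tau$. The \emph{error level} of task $i$ is $\epsilon_i(\tau)=\sqrt{\lambda/n_i(\tau)}$. We omit $\tau$ when it is clear.

All estimates come from \emph{tests}. A test of \emph{size} $s$ is run on one arm by a set $U$ of agents during $d$ consecutive rounds. In each of these rounds, each member of $U$ pulls the arm for this test with probability $s/(d|U|)$. The estimate is the sum of the rewards so obtained, divided by $s$. An agent in several tests uses one fresh private random draw per round to select at most one of them. If it selects none, it pulls $b_\tau$ and discards the reward.

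\begin{algorithm}[t]
\caption{Cooperative Elimination with Audits}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $\kappa$, $g$.
\State Set $\cA(1)=[K]$, $\cB(1)=\emptyset$, $b_1=1$, and $n_i(1)=\lambda$ for $i\in[K]$.
\For{$\tau=1,2,\dots$, stopping after round $T$}
\State Allocate a team $U_i$ to each task $i\in\{0,\dots,K\}$.
\State \underline{Step 1: Estimation and audits} (in parallel, over the whole epoch)
\State $U_0$ runs a \emph{main test} of $b_\tau$ of size $n_0$, with estimate $\hat\mu_0(\tau)$.
\State For $i\in\cA(\tau)$, $U_i$ runs a \emph{main test} of $i$ of size $n_i$, with estimate $\hat\mu_i(\tau)$.
\State For $i\in\cB(\tau)$, $U_i$ audits $i$ and adds the weight spent to the account $W_i$.
\State \underline{Step 2: Incumbent, deactivation and reactivation} (leader)
\State If some $i\in\cA(\tau)$ has $\hat\mu_i-2\epsilon_i\ge\hat\mu_0$, let $b_{\tau+1}$ maximize $\hat\mu_i-2\epsilon_i$ over $\cA(\tau)$. Otherwise $b_{\tau+1}=b_\tau$.
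\State Let $\cS(\tau)=\{i\in\cA(\tau):\hat\mu_i\ge\hat\mu_0-15\epsilon_i\}$ be the set of \emph{survivors}.
\State Set $\cA(\tau+1)=\cS(\tau)\cup\{i\in\cB(\tau):W_i\ge\lambda\}$ and $\cB(\tau+1)=[K]\setminus\cA(\tau+1)$.
\State Set $W_i=0$ for every \emph{deactivated} arm $i\in\cA(\tau)\setminus\cS(\tau)$.
\State \underline{Step 3: Quota update} (leader)
\State Sort $\cS(\tau)$ by nondecreasing quota. Let $\cP(\tau)$ be the longest prefix of total quota at most $N_\tau/64$.
\State Multiply the quota of each \emph{promoted} arm $i\in\cP(\tau)$ by $64$. Keep the quotas of the other arms.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Ladder}}\label{alg:ladder}
\begin{algorithmic}[1]
\Require Arm $i\in\cB(\tau)$, agents $U$, target $z\ge\kappa$, and one half of epoch $\tau$.
\State Set $f_k=\max\{2^{-k},1/q(z)\}$ and $h=\min\{k\ge0:w_k\ge zf_k\}$.
\State Set $a_k=w_k$ for $k<h$, and $a_h=zf_h$. Start with level $k=0$ and weight $S=0$.
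\While{$S<z$ and at least $f_k\ell_\tau/16$ rounds of the half epoch remain}
\State $U$ runs a test of $i$ of size $a_k/\epsilon_i^2$ in the next $f_k\ell_\tau/16$ rounds. Add $a_k$ to $S$.
\State The test \emph{passes} if its estimate is at least $\hat\mu_0(\tau-1)-3\epsilon_i$, and \emph{fails} otherwise.
\State Set $k\gets\min\{k+1,h\}$ after a pass, and $k\gets\max\{k-1,0\}$ after a failure.
\EndWhile
\State \Return the weight $S$.
\end{algorithmic}
\end{algorithm}

\textbf{Arm allocation.} Task $i$ receives $u_i=\max\{g,\lceil Vn_i/N_\tau\rceil\}$ agents and puts the load $y_i=32n_i/(\ell_\tau u_i)$ on each of them. The tasks are processed in order, and $U_i$ consists of the $u_i$ agents with the least load so far in this epoch. When $g=V$, every team is $[V]$.

\textbf{Audits and reactivation.} A \emph{spell} of an arm is a maximal run of epochs in which it is bad. In each epoch of a spell, arm $i$ is audited in two stages.
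\begin{enumerate}
\item In the first half of the epoch, $U_i$ runs one \emph{joint} ladder (Algorithm~\ref{alg:ladder}) with target $\min\{\lambda,\kappa u_i\}$. After each test, the leader adds up the members' sums and announces the outcome.
\item Suppose that the joint ladder reached its target and $\kappa u_i<\lambda$. Then in the second half each $v\in U_i$ runs a \emph{solo} ladder, with $U=\{v\}$ and target $2\lambda/u_i$. An agent skips this stage if its solo ladders on $i$ in the current spell already have total weight at least $2\lambda/u_i$.
\end{enumerate}
The weights of all these ladders are added to $W_i$. A ladder returns less than twice its target, since $a_k\le z$. So an audit spends weight less than $6\lambda$, and a spell spends less than $7\lambda$.

For a clearly suboptimal arm, an audit costs expected weight $O(\kappa)$, so the account is likely to last for the whole horizon. A wrongly rejected optimal arm climbs the ladders and is likely to fill its account within one epoch. Only the joint ladder needs messages. Once it has reached weight $\kappa u_i$, each member can afford to continue alone. This is why the number of rounds involves $\log^*V$ and not $\log^*T$.

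\textbf{Quota update.} Quotas never decrease, and small quotas are promoted first. A reactivated optimal arm can therefore catch up with the other arms faster than the epochs grow.

\begin{lemma}\label{lem:valid}
In every epoch, $\sum_{i\in[K]}n_i\le N_\tau$ and $\epsilon_0\le\epsilon_i\le1$ for all $i\in[K]$. Every test lasts an integer number of rounds. In every round, the probabilities of the tests of any agent sum to at most $1$.
\end{lemma}

\section{Regret and Communication Analysis}

\begin{theorem}\label{thm:ub}\textbf{(Upper bound)}
Let $J=1+\max\{0,\log^*V-\log^*\kappa\}$. On every run, Algorithm~\ref{alg:main} uses $O(J\log T)$ communication rounds and $O(gKJ\log T)$ words. Against every adversary it has the following guarantees.
\begin{enumerate}[(a)]
\item The expected regret is
\[
\E[R_T]=O\Big(\frac Vg\,\E[C]+H(\kappa\log T+\log V)\Big).
\]
If $g=V$, then $V\,\E[R_{v,T}]$ satisfies the same bound for every agent $v$.
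\item Let $\delta\in(0,1)$ and $\kappa=c\ln(VKL/\delta)$ for a sufficiently large absolute constant $c$. Then $J=O(1)$, and with probability at least $1-\delta$,
\[
R_T=O\Big(\frac Vg\,C+H\log T\,\log\frac{VKL}{\delta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) with $g=V$ and $\kappa=256$ gives regret $O(\E[C]+H\log(VT))$. Taking $\kappa$ of order $\log\log V$, or of any fixed iterate of the logarithm, reduces the number of rounds to $O(\log T)$. Part (b) with $g=1$ uses $O(K\log T)$ words and replaces $K/\Delta_{\min}$ by $H$ in \eqref{eq:source}. With $g=V$ it also replaces $VC$ by $C$, using $O(VK\log T)$ words.
\end{remark}

\begin{corollary}\label{cor}
There is an absolute constant $c_1$ such that the following holds for each fixed $\beta\ge c_1$ and all sufficiently large $T$. If $c_1\le\alpha\le V/(c_0\beta\ln(2\beta))$, then the least worst-case expected number of communication rounds of an $(\alpha,\beta)$-robust algorithm is
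\[
\Theta\big((1+\log^*V-\log^*\alpha)\log T\big),
\]
with constants that depend only on $\beta$. If $\alpha\ge c_1V$, no communication is needed.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lb} with Theorem~\ref{thm:ub}(a), taking $g=V$ and $\kappa$ a small constant multiple of $\alpha$. Multiplying the argument by a constant changes $\log^*$ by $O(1)$. For the last claim, let each agent run the case $V=1$ of the algorithm alone.
\end{proof}

\paragraph{Proof Sketch}
For the analysis we complete the last epoch with uncorrupted rounds. The \emph{corruption rate} of a test is the average of $c_v(t)$ over its agents and rounds. A test of task $i$ with corruption rate $\bar c$ is \emph{accurate} if its estimate is within $\epsilon_i+\bar c$ of the mean of the tested arm.

\begin{lemma}\label{lem:conc}
Given the history at its start, a test of task $i$ of size $s$ is inaccurate with probability at most $2\exp(-s\epsilon_i^2/4)$.
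\end{lemma}

Let $C(\tau)$ be the total corruption in epoch $\tau$, and put $\rho_\tau=C(\tau)/(g\ell_\tau)$ and $\rho_0=0$. Every team has corruption rate at most $\rho_\tau$ over the epoch, and at most $2\rho_\tau$ over either half. Moreover,
\begin{equation}\label{eq:rho}
\sum_\tau N_\tau\rho_\tau=\frac{VC}{128g}.
\end{equation}
The next lemma is the main step. It says that the adversary can neither inflate nor suppress an audit without paying in proportion to the length of the epoch.

\begin{lemma}\label{lem:audit}
Let $S_i(\tau)$ be the weight spent by the audit of $i\in\cB(\tau)$. There are a random variable $Z_i(\tau)\ge0$ and an event, called a \emph{miss}, such that on every run and for every $x>0$:
\begin{enumerate}[(i)]
\item If every accurate test of the audit that passes has corruption rate at least $x$, then $S_i(\tau)\le Z_i(\tau)+288\lambda\rho_\tau/x$.
\item If every accurate test of the audit that fails has corruption rate at least $x$, if $x\ge64\rho_\tau$, and if there is no miss, then $i$ is reactivated at the end of the epoch.
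\end{enumerate}
Given the history at the start of the epoch, $Z_i(\tau)$ has mean at most $171\kappa$, and a miss has probability at most $1/8$. If all tests of the audit are accurate, then $Z_i(\tau)\le171\kappa$ and there is no miss.
\end{lemma}

Let $\chi_\tau$ be the indicator that all main tests of epochs $1,\dots,\tau$ are accurate, with $\chi_0=1$. Write $D_\tau=\Delta_{b_\tau}$ and $\psi_\tau=D_\tau+2\rho_\tau$.

\begin{lemma}\label{lem:prop}
If $\chi_\tau=1$, the following hold in epoch $\tau$.
\begin{enumerate}[(i)]
\item A survivor $i$ has $\Delta_i\le\psi_\tau+17\epsilon_i$.
\item A deactivated arm $i$ has $13\epsilon_i\le\Delta_i+2\rho_\tau$.
\item $D_{\tau+1}\le D_\tau+2\rho_\tau$. If $i^*\in\cA(\tau)$, then also $D_{\tau+1}\le4\epsilon_{i^*}+2\rho_\tau$.
\item Consider an accurate test of $i\in\cB(\tau)$ with corruption rate $\bar c$. If it passes, then $\bar c\ge\Delta_i-\psi_{\tau-1}-5\epsilon_i$. If it fails and $i=i^*$, then $\bar c\ge D_\tau+\epsilon_{i^*}-3\rho_{\tau-1}$.
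\end{enumerate}
\end{lemma}

\textbf{Regret of the incumbent.} We use a potential made of $D_\tau$ and the error level of $i^*$. It drops by a factor $4$ when $i^*$ is promoted or reactivated, whereas the epochs only double. If $i^*$ survives but is not promoted, the budget has been used on arms whose error levels are at least as large. We charge such an epoch to the progress of those arms.

\textbf{Regret of the tests.} Without reactivations, the quotas of arm $i$ form a geometric sequence that ends near $\lambda/\Delta_i^2$. The audits of a whole spell cost at most seven times the main test that started it. By Lemma~\ref{lem:audit}(i), noise alone ends a spell with probability at most $1/2$, and all other reactivations are charged to $\sum_\tau N_\tau\psi_\tau$. Appendices~\ref{app:audit}--\ref{app:ub} give the full proof.

\section{Discussion}

\subsection{Challenges of Removing the Second Logarithm}
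The algorithms of \cite{GKT,LLL,Ghaffari,HuChen} estimate every rejected arm with high confidence in every epoch, and so pay a product of two logarithms. A test with constant confidence is cheap enough, but too unreliable to justify a change of incumbent. Its confidence must be raised within $O(1)$ epochs, since any longer delay multiplies the corruption term. This requires short tests, and an adaptive adversary can spoil a short test cheaply. In a ladder, a failure undoes only one step, and neighboring steps have comparable lengths. The delay that the adversary causes is therefore proportional to the time for which it corrupts.

\subsection{More Agents than Arms}
The regret analysis uses $V\le K$ only for the length of the first epoch. For general $V$, let $\ell_1$ be the least power of two that is at least $\max\{128K\lambda/V,16q(2\lambda)\}$. Then $N_1=O(K\lambda+V\log^*\lambda)$. The same proof gives Theorem~\ref{thm:ub} with an extra term $O(V\log^*\lambda)$ in the regret and with $gK+V$ in place of $gK$ in the word count.

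\subsection{Open Questions}
We determine the number of rounds but not the number of words. In particular, we do not know whether a corruption term $O(C)$ is possible with $O(K\log T)$ words. Our lower bound uses an adaptive adversary, and fewer rounds may suffice against an oblivious one. Finally, $H$ charges $1/\Delta_{\min}$ for each additional optimal arm, so we claim optimal regret only when the optimal arm is unique.

\appendix

\section{Concentration Inequality: proof of Lemma~\ref{lem:conc}}

Let $p$ be the sampling probability of the test and $\mu$ the mean of its arm. Fix one of its agents and one of its rounds. Let $r$ and $r^S$ be the corrupted and stochastic rewards of the arm, let $c=c_v(t)$, and let $y$ indicate a pull for this test. For $|\eta|\le1$ we have $e^{\eta r}-1\le\eta r+\frac34\eta^2$. So, given the past and all reward vectors of the round,
\[
\E\big[e^{\eta yr-p|\eta|c}\big]\le\exp\big(p\eta r-p|\eta|c+\tfrac34p\eta^2\big)\le\exp\big(p\eta r^S+\tfrac34p\eta^2\big).
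\]
Under this conditioning the indicators $y$ of different agents are independent, so these bounds multiply. Given the past, the rewards $r^S$ of different agents are independent, and Hoeffding's lemma gives $\E[e^{p\eta r^S}]\le e^{p\eta\mu+p\eta^2/8}$. Iterating over the rounds of the test, its estimate $\hat\mu$ and corruption rate $\bar c$ satisfy
\[
\E\exp\big(s\eta(\hat\mu-\mu)-s|\eta|\bar c\big)\le e^{s\eta^2}.
\]
Markov's inequality with $\eta=\pm\epsilon_i/2$ proves the lemma. \qed

\section{Notations}
\begin{center}
\begin{tabular}{rl}
$\ell_\tau,\ N_\tau$ & Length of epoch $\tau$, and its budget $V\ell_\tau/128$.\\
$n_i,\ \epsilon_i$ & Quota of task $i$, and its error level $\sqrt{\lambda/n_i}$.\\
$\cS(\tau),\ \cP(\tau)$ & Survivors and promoted arms.\\
$a_k,\ f_k$ & Weight and duration of a ladder test at level $k$. A half epoch has duration $8$.\\
$\rho_\tau$ & Upper bound on the corruption rate of any team in epoch $\tau$.\\
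$D_\tau,\ \psi_\tau$ & Gap of the incumbent, and $D_\tau+2\rho_\tau$.\\
$\chi_\tau$ & Indicator that all main tests through epoch $\tau$ are accurate.
\end{tabular}
\end{center}
The symbols introduced in Appendix~\ref{app:lb} are local to it.

\section{Lower Bound: proof of Theorem~\ref{thm:lb}}\label{app:lb}

Let $\PP_0$ be the law of the run on the uncorrupted instance $(\frac12,\frac14,\dots,\frac14)$. All private and shared random seeds are drawn at the start. Let $\cF_t$ be generated by the seeds and by all observations and messages through round $t$. We write $\avg_i$ for the average over $i=2,\dots,K$.

\subsection{Preliminaries: windows and adversary}

Put $B=\lceil48\beta\rceil+1$, $t_0=\lceil\sqrt T\rceil$ and $s=192\alpha\ln B$. For large $T$, the horizon contains $Q\ge\ln T/(3\ln B)$ disjoint windows of the form $(B^jt_0,B^{j+1}t_0]$ with $j\ge0$. Under $\PP_0$, all positive gaps equal $1/4$ and $H=4(K-1)$. For $T\ge V$, the expected number of suboptimal pulls is therefore at most $32\alpha(K-1)\ln T$. Hence at least $Q/2$ windows satisfy
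\begin{equation}\label{eq:light}
\avg_i s_i\le s,
\end{equation}
where $s_i$ is the expected number of pulls of arm $i$ in the window under $\PP_0$.

Fix such a window $(t,Bt]$, and let $Y$ be the number of communication rounds in it. Let $\sigma_0=t$. For $j\ge1$, let $\sigma_j$ be the $j$-th communication round in the window, or $Bt$ if $Y<j$. An agent's first pull of arm $i$ in the window is its \emph{exposure} to $i$. Let $X_{i,j}$ be the number of exposures to $i$ through round $\sigma_j$, and let $X_i$ be their number in the whole window. Then $\E_0[X_i]\le s_i$. Define $\PP_i$ in the same way as $\PP_0$, except that each exposure to $i$ returns a Bernoulli$(3/4)$ reward.

\begin{lemma}\label{lem:many}
If $i\ge2$ and $0\le M\le V/B$, then $\PP_i(X_i>M)\ge1/2$.
\end{lemma}
\begin{proof}
Change the mean of arm $i$ to $3/4$. Say that the adversary \emph{masks} an agent when it replaces that agent's reward for arm $i$ by an independent Bernoulli$(1/4)$ variable. The adversary masks all agents through round $t$. In the window, it masks the agents that were exposed to $i$ in earlier rounds. It stops for good once there have been more than $M$ exposures or the window has ended. Thus $C\le Vt+MBt\le2Vt$.

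Until the adversary stops, the agents' observations have law $\PP_i$. So the event $\{X_i\le M\}$ has the same probability here as under $\PP_i$. On this event, at least $V/2$ agents never pull the optimal arm in the window, and the regret is at least $\frac V2\cdot\frac{(B-1)t}4\ge6\beta Vt$. The new instance has $H\le4K$. Robustness gives
\[
6\beta Vt\,\PP_i(X_i\le M)\le2\beta Vt+4\alpha K\ln(VT)\le3\beta Vt,
\]
where the last step holds for large $T$ because $t\ge\sqrt T$.
\end{proof}

The next lemma limits what the agents can do between messages, including what they can infer from silence.

\begin{lemma}\label{lem:silence}
For all $i\ge2$, $j\ge0$ and $M\ge0$,
\begin{align}
\PP_i(X_{i,j+1}>M\mid\cF_{\sigma_j})^5&\le\PP_0(X_{i,j+1}>M\mid\cF_{\sigma_j}),\label{eq:sil1}\\
\PP_0(Y=0,\ X_i\le M)^5&\le\PP_i(Y=0,\ X_i\le M).\label{eq:sil2}
\end{align}
\end{lemma}
\begin{proof}
Condition on $\cF_{\sigma_j}$. Draw the remaining rewards of the window in advance, as follows. Each agent $v$ not yet exposed to $i$ has a bit $y_v$, which will be the reward of its exposure. All other rewards are read from a table indexed by agent, round and arm. The table has the same law under $\PP_0$ and $\PP_i$, and we fix it. The bits are independent, with mean $1/4$ under $\PP_0$ and $3/4$ under $\PP_i$.

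Simulate each agent $v$ by itself, as if nobody else spoke after round $\sigma_j$. End the simulation after the first round $\zeta_v>\sigma_j$ in which $v$ decides to speak. If there is no such round in the window, end it with the window and put $\zeta_v=\infty$. Then $\zeta_v$ is a function of $y_v$ alone, and it is constant for an agent that is already exposed. The real run agrees with all these simulations through round $\sigma_{j+1}=\min\{Bt,\min_v\zeta_v\}$.

Let $\xi_v$ be the round of the exposure of $v$, either in the conditioned history or in its simulation, with $\xi_v=\infty$ if there is none. This round does not depend on the bits, because $y_v$ is unseen before the exposure. Let $t^*$ be the first round by which more than $M$ of the $\xi_v$ have occurred, with $t^*=\infty$ if there is none. It does not depend on the bits either.

The event in \eqref{eq:sil1} is empty if $t^*=\infty$, and otherwise equals $\bigcap_v\{\zeta_v\ge t^*\}$. For $j=0$, the event in \eqref{eq:sil2} is empty if $t^*<\infty$, and otherwise equals $\bigcap_v\{\zeta_v=\infty\}$. Both are therefore product events in the bits. The probabilities of one factor under the two laws are $(0,0)$, $(1,1)$, $(\frac14,\frac34)$ or $(\frac34,\frac14)$. Since $(3/4)^5\le1/4$, the fifth power of the product under either law is at most the product under the other. Now average over the table with Jensen's inequality. For \eqref{eq:sil2}, average also over $\cF_t$, on which the two laws agree.
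\end{proof}

\subsection{Lower-bounding the number of rounds}

\textbf{Step 1: one round is needed.} Take $M=V/B$ and an arm $i$ with $s_i\le s$. For large $c_0$, the assumption on $V$ gives $V\ge50sB$. By \eqref{eq:sil2}, Lemma~\ref{lem:many} and Markov's inequality,
\[
\PP_0(Y=0)\le2^{-1/5}+s/M\le2^{-1/5}+1/50<9/10.
\]

\textbf{Step 2: each round at most exponentiates the number of exposures.} Let $M_0=\lceil\max\{s,B\}\rceil$ and $M_{j+1}=256^{M_j}$. Suppose that $m\ge1$ satisfies $M_{m+1}\le V$, and put $M=M_m$. Then
\begin{equation}\label{eq:M}
MB\le M^2\le V,\qquad 16\cdot3^M\le256^M-1\le K-1.
\end{equation}
On $\cF_{\sigma_j}$, the likelihood ratio $d\PP_i/d\PP_0$ has one factor for each of the $X_{i,j}$ exposures. The factor is $3$ for reward $1$ and $1/3$ for reward $0$. Write $p=\PP_0(X_{i,j+1}>M_{j+1}\mid\cF_{\sigma_j})$. Using \eqref{eq:sil1}, Jensen's inequality, a change of measure and Markov's inequality, we get
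\begin{align*}
\PP_i(X_{i,j}\le M_j,\ X_{i,j+1}>M_{j+1})
&\le\big(\E_i[\I\{X_{i,j}\le M_j\}\,p]\big)^{1/5}\\
&\le\big(3^{M_j}\E_0[p]\big)^{1/5}\le\big(3^{M_j}s_i/M_{j+1}\big)^{1/5}.
\end{align*}
By concavity, \eqref{eq:light} and $s\le2^{M_j}$, the average of the last expression over $i$ is at most $2^{-M_j}\le2^{-j-4}$. Since $X_{i,0}=0$, summing over $j<m$ gives $\avg_i\PP_i(X_{i,m}>M)\le1/8$. If $Y<m$, then $X_i=X_{i,m}$. Lemma~\ref{lem:many} therefore yields
\begin{equation}\label{eq:alt}
\avg_i\PP_i(Y\ge m,\ X_{i,m}\le M)\ge\avg_i\PP_i(X_i>M,\ X_{i,m}\le M)\ge3/8.
\end{equation}

\textbf{Step 3: return to the uncorrupted instance.} We use the standard second moment method for a mixture. Order the pulls by round and then by agent. Let $\Lambda_i$ be the product of the likelihood factors of the first $\min\{M,X_{i,m}\}$ exposures to $i$, and let $\Lambda=\avg_i\Lambda_i$. The event $\{Y\ge m,\ X_{i,m}\le M\}$ lies in $\cF_{\sigma_m}$, and on it $\Lambda_i$ is the likelihood ratio. So \eqref{eq:alt} gives $\E_0[\Lambda\,\I\{Y\ge m\}]\ge3/8$.

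Whether a pull contributes a factor to $\Lambda_i$ is determined before its reward is revealed. Each factor has conditional mean $1$ under $\PP_0$, and no pull contributes to two of the products. Hence $\E_0[\Lambda_i]=1$ and $\E_0[\Lambda_i\Lambda_{i'}]=1$ for $i\ne i'$. Also $\Lambda_i\le3^M$. By \eqref{eq:M}, $\E_0[\Lambda^2]\le1+3^M/(K-1)\le17/16$. The Cauchy--Schwarz inequality gives
\[
\PP_0(Y\ge m)\ge\tfrac9{64}\cdot\tfrac{16}{17}>\tfrac1{10}.
\]

\textbf{Step 4: put together.} Since $12\cdot256^x\le e^{12x}$ for $x\ge1$, induction gives $\log^*(12M_j)\le j+\log^*(12M_0)$. So $m=\log^*V-\log^*(12M_0)-2$ is admissible in Step~2 whenever it is positive. As $M_0=O(\alpha\beta)$, we have $m\ge\log^*V-\log^*(\alpha\beta)-O(1)$. Steps 1 and 3 give
\[
\E_0[Y]\ge\max\{1,m\}/10=\Omega\big(1+\log^*V-\log^*(\alpha\beta)\big).
\]
Summing over the $Q/2=\Omega(\ln T/\ln(2\beta))$ windows that satisfy \eqref{eq:light} proves the theorem. \qed

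\section{Proof of Lemma~\ref{lem:audit}}\label{app:audit}

We measure \emph{duration} in units of $\ell_\tau/16$ rounds. Consider one ladder with target $z$ and returned weight $S$. Let $\bar c$ be the average of $c_v(t)$ over its agents and its whole half epoch. Put $a_{h+1}=0$, and define
\[
Z=8\kappa+\sum(a_k+a_{k+1}),\qquad F=\sum f_k,
\]
where both sums run over the inaccurate tests of the ladder and $k$ is the level of the test.

\begin{lemma}\label{lem:ladder}
Given the history at the start of the ladder, $\E[Z]\le9\kappa$ and $\E[F]\le16e^{-\kappa/8}$. Moreover, on every run and for every $x>0$:
\begin{enumerate}[(i)]
\item If every accurate test that passes has corruption rate at least $x$, then $S\le Z+16z\bar c/x$.
\item If every accurate test that fails has corruption rate at least $x$, and $S<z$, then $F+8\bar c/x\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first record that $h\le q(z)$, $a_0=\kappa$, and for $0\le k\le h$,
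\begin{equation}\label{eq:ak}
\max\{\kappa/2,2^k\}\le a_k\le zf_k,\qquad \max\{a_k,a_{k+1}\}\le e^{a_k/16}.
\end{equation}
Indeed, $w_k\ge2^k\kappa$, which gives the lower bound for $k<h$. If $h\ge1$, then $a_h\ge zf_{h-1}/2>w_{h-1}/2\ge2^{h-2}\kappa$. If $h=0$, then $a_0=z=\kappa$. The remaining claims follow from the definition of $h$ and from $a\le e^{a/16}$ for $a\ge128$.

By Lemma~\ref{lem:conc}, a test at level $k$ is inaccurate with conditional probability at most $2e^{-a_k/4}\le2e^{-\kappa/8}$. The durations sum to at most $8$, so $\E[F]\le16e^{-\kappa/8}$. There are at most $8\cdot2^k$ tests at level $k$, so \eqref{eq:ak} gives
\[
\E[Z]-8\kappa\le\sum_k32\cdot2^ke^{-3a_k/16}\le\sum_k32\cdot2^ka_k^{-3}\le\sum_k32\cdot4^{-k}\le\kappa.
\]
The tests occupy disjoint rounds. Hence those with corruption rate at least $x$ have total duration at most $8\bar c/x$.

(i) Let $\pi_k$ be the number of passes at level $k$. There are at most $8$ failures at level $0$. For $k\ge1$ there are at most $\pi_{k-1}$ failures at level $k$, since each step down from $k$ follows a separate step up to $k$. Thus $S\le8\kappa+\sum_k\pi_k(a_k+a_{k+1})$. The inaccurate passes are covered by $Z$. An accurate pass at level $k$ contributes at most $2zf_k$, and the accurate passes have total duration at most $8\bar c/x$.

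(ii) Let $d$ be the total duration of the failed tests. Track $P(k)=\sum_{j=k}^{h-1}f_j\ge0$ at the current level $k$. Its initial value is at most $2+h/q(z)\le3$. A pass at a level $k<h$ lowers it by $f_k$, and a failure at level $k$ raises it by at most $2f_k$. So the passes below level $h$ have total duration at most $3+2d$. The tests at level $h$ have total duration less than $1$, because they spend weight $z$ per unit of duration and $S<z$. The unused duration is also less than $1$. Hence $8\le d+(3+2d)+2$, and so $1\le d\le F+8\bar c/x$.
\end{proof}

We now prove Lemma~\ref{lem:audit}. Write $u=u_i$. We use the superscript $0$ for the joint ladder and $v$ for the solo ladder of agent $v$, with $Z^v=F^v=0$ if that ladder is not run. We have $\bar c^{\,0}\le2\rho_\tau$ and $\sum_{v\in U_i}\bar c^{\,v}\le2u\rho_\tau$. Define
\[
Z_i(\tau)=Z^0+\I\{Z^0\ge\kappa u/2\}\sum_{v\in U_i}Z^v,\qquad \text{miss}=\Big\{F^0+\frac1u\sum_{v\in U_i}F^v\ge\frac14\Big\}.
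\]
The event $\{Z^0\ge\kappa u/2\}$ is determined before the solo ladders start, and it has probability at most $18/u$. So $\E[Z_i(\tau)]\le9\kappa+(18/u)\cdot9\kappa u=171\kappa$. A miss has probability at most $128e^{-\kappa/8}\le1/8$. If all tests are accurate, there is no miss and $Z_i(\tau)\le8\kappa+8\kappa u\,\I\{u\le16\}\le171\kappa$.

\textbf{Part (i).} By Lemma~\ref{lem:ladder}(i), the joint ladder spends at most $Z^0+32\lambda\rho_\tau/x$. Suppose that the solo stage is run. Then the joint ladder reached the target $\kappa u$, so $\kappa u\le Z^0+32\kappa u\rho_\tau/x$. If $Z^0\ge\kappa u/2$, Lemma~\ref{lem:ladder}(i) bounds the total solo weight by $\sum_vZ^v+64\lambda\rho_\tau/x$. Otherwise $64\rho_\tau/x\ge1$, and the total solo weight is at most $4\lambda\le256\lambda\rho_\tau/x$. Adding the two stages proves (i).

\textbf{Part (ii).} We have $F^0+8\bar c^{\,0}/x\le1/2$, so the joint ladder reaches its target by Lemma~\ref{lem:ladder}(ii). If that target is $\lambda$, we are done. Otherwise the solo stage is run. By Lemma~\ref{lem:ladder}(ii), the number of solo ladders that fall short of their target is at most $\sum_v(F^v+8\bar c^{\,v}/x)\le u/2$. Every other member of the team, including any who skipped the stage, has spent solo weight at least $2\lambda/u$ in this spell. Therefore $W_i\ge\lambda$. \qed

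\section{Algorithm Properties: proof of Lemma~\ref{lem:valid} and Lemma~\ref{lem:prop}}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The quotas of the arms initially sum to $K\lambda\le N_1$. The promotions of epoch $\tau$ add at most $N_\tau=N_{\tau+1}-N_\tau$. This proves the bound on their sum. It also gives $\lambda\le n_i\le N_\tau$, and hence $\epsilon_0\le\epsilon_i\le1$ and $u_i\le V$.

Every ladder target $z$ lies in $[\kappa,2\lambda]$. Since $w_k\ge2^k\kappa$,
\begin{equation}\label{eq:q}
q(z)\le2\log_2(2\lambda/\kappa)\le\lambda.
\end{equation}
Both $q(z)$ and $\ell_\tau\ge128\lambda$ are powers of two, so $f_k\ell_\tau/16$ is an integer.

A ladder with target $z$ and agents $U$ samples with probability at most $16zn_i/(\lambda\ell_\tau|U|)$, because $a_k\le zf_k$. This is at most $y_i$ for both joint and solo ladders. A main test also samples with probability at most $y_i$. It remains to bound the loads. We have $y_i\le32N_\tau/(V\ell_\tau)=1/4$, and the average final load is $32\sum_{i=0}^Kn_i/(V\ell_\tau)\le1/2$. Adding the same amount, at most $1/4$, to the least loaded agents preserves the property that any two loads differ by at most $1/4$. So every load is at most $3/4$.
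\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
For $i\in\cA(\tau)$, accuracy and $\epsilon_0\le\epsilon_i$ give
\begin{equation}\label{eq:diff}
|(\hat\mu_0-\hat\mu_i)-(\Delta_i-D_\tau)|\le2\epsilon_i+2\rho_\tau .
\end{equation}
Parts (i) and (ii) follow from \eqref{eq:diff} and the definition of $\cS(\tau)$.

For (iii), suppose first that the incumbent rule selects an active arm $j$. Then $\hat\mu_0-\hat\mu_j\le-2\epsilon_j$, and \eqref{eq:diff} gives $\Delta_j\le D_\tau+2\rho_\tau$. If $i^*$ is active, then also
\[
\mu_j\ge\hat\mu_j-2\epsilon_j-\rho_\tau\ge\hat\mu_{i^*}-2\epsilon_{i^*}-\rho_\tau\ge\mu_{i^*}-3\epsilon_{i^*}-2\rho_\tau .
\]
Suppose next that the rule selects no arm, so that $D_{\tau+1}=D_\tau$. If $i^*$ is active, then $\hat\mu_0-\hat\mu_{i^*}>-2\epsilon_{i^*}$, and \eqref{eq:diff} gives $D_\tau\le4\epsilon_{i^*}+2\rho_\tau$.

For (iv), note that $\tau\ge2$ and that $i$ was not promoted in epoch $\tau-1$. So $\epsilon_0(\tau-1)\le\epsilon_i(\tau-1)=\epsilon_i$, and
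\[
|\hat\mu_0(\tau-1)-(\mu_{i^*}-D_{\tau-1})|\le\epsilon_i+\rho_{\tau-1}.
\]
An accurate pass implies $\mu_i+\epsilon_i+\bar c\ge\hat\mu_0(\tau-1)-3\epsilon_i$, which gives the first claim. An accurate failure of $i^*$ implies $\mu_{i^*}-\epsilon_{i^*}-\bar c<\hat\mu_0(\tau-1)-3\epsilon_{i^*}$, so $\bar c\ge D_{\tau-1}+\epsilon_{i^*}-\rho_{\tau-1}$. Part (iii) for epoch $\tau-1$ gives the second claim.
\end{proof}

\section{Regret and Communication: proof of Theorem~\ref{thm:ub}}\label{app:ub}

\subsection{Communication analysis}

Messages are sent only at the ends of epochs and of tests in joint ladders. Joint targets are at most $\kappa V$. So these tests end at multiples of $\ell_\tau/(16q(\kappa V))$ within the first half of the epoch, and an epoch has at most $8q(\kappa V)+1$ communication rounds.

Since $e^{w/16}\ge16w$ for $w\ge256$, we have $w_{k+2}\ge e^{w_k}$. Hence $\log^*w_{2J}\ge J+\log^*\kappa>\log^*V$, and so $w_{2J}\ge\max\{V,\kappa\}$. It follows that $w_{2J+2}\ge w_{2J}^2\ge\kappa V$ and $q(\kappa V)\le4J+4$. This gives $O(JL)$ rounds.

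In a communication round, the leader exchanges $O(1)$ words with each member of each team. These are sums, weights, test outcomes and the parameters of the next assignment. The incumbent is announced to $U_0=[V]$. The team sizes sum to at most $(K+1)(g+1)+2V=O(gK)$, which gives $O(gKJL)$ words.

\subsection{Technical lemmas for regret bound}

Call a survivor $i$ of epoch $\tau$ \emph{coarse} if $144\epsilon_i\ge\max\{\psi_\tau,\Delta_{\min}\}$. With $\max\emptyset=0$, define
\[
G_\tau=\sum_{i\in\cP(\tau)\text{ coarse}}n_i\epsilon_i+N_\tau\max\{\epsilon_i:\ i\in\cS(\tau)\setminus\cP(\tau)\text{ coarse}\}.
\]
By Lemma~\ref{lem:valid}, the sum of $n_i\epsilon_i$ over all coarse survivors is at most $G_\tau$.

\begin{lemma}\label{lem:G}
On every run, $\sum_\tau\chi_\tau G_\tau=O(\lambda H)$.
\end{lemma}
\begin{proof}
Consider only epochs with $\chi_\tau=1$. By Lemma~\ref{lem:prop}(i), a coarse survivor has $\bar\Delta_i\le161\epsilon_i$. We have $n_i\epsilon_i=\lambda/\epsilon_i$. Each promotion divides $\epsilon_i$ by $8$, and $\epsilon_i$ never increases. So arm $i$ contributes $O(\lambda/\bar\Delta_i)$ in total to the first terms of the $G_\tau$. Since $\sum_{i\in[K]}1/\bar\Delta_i\le2H$, the first terms sum to $O(\lambda H)$.

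Suppose that the second term of $G_\tau$ is nonzero. Let $j$ be the first survivor in the sorted order that is not promoted. Then $j$ is coarse and attains the maximum. Every promoted arm $i$ has $\epsilon_i\ge\epsilon_j$, so it is coarse too. By maximality of the prefix, $n_j+\sum_{i\in\cP(\tau)}n_i>N_\tau/64$.

If $\sum_{i\in\cP(\tau)}n_i\ge N_\tau/128$, then $N_\tau\epsilon_j$ is at most $128$ times the first term. Otherwise $n_j>N_\tau/128$, and so
\[
\Delta_{\min}/144\le\epsilon_j\le\sqrt{128\lambda/N_\tau}.
\]
In that case $N_\tau=O(\lambda/\Delta_{\min}^2)$ and $N_\tau\epsilon_j\le\sqrt{128\lambda N_\tau}$. Since $N_\tau$ doubles in each epoch, these terms sum to $O(\lambda/\Delta_{\min})=O(\lambda H)$.
\end{proof}

Call a run \emph{perfect} if all its tests, including ladder tests, are accurate. Put $\Gamma=VC/g+\lambda H$. The next two lemmas bound the regret of the incumbent and of the main tests, both in expectation and on perfect runs.

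\begin{lemma}\label{lem:inc}
Let $\Psi=\sum_\tau\chi_\tau N_\tau\psi_\tau$. Then $\E[\Psi]=O(\E[\Gamma])$, and $\Psi=O(\Gamma)$ on perfect runs.
\end{lemma}
\begin{proof}
Let $\bar\epsilon_\tau=\epsilon_{i^*}(\tau)\,\I\{\epsilon_{i^*}(\tau)\ge\Delta_{\min}/8\}$, and define
\[
\Phi_\tau=\begin{cases}D_\tau+32\bar\epsilon_\tau,&i^*\in\cA(\tau),\\ 4(D_\tau+32\bar\epsilon_\tau),&i^*\in\cB(\tau).\end{cases}
\]
Let $I_\tau$ indicate that $i^*\in\cB(\tau)$ and its audit has a miss. We claim that if $\chi_\tau=1$, then
\begin{equation}\label{eq:rec}
\Phi_{\tau+1}\le\big(\tfrac14+I_\tau\big)\Phi_\tau+O\big(\rho_{\tau-1}+\rho_\tau+G_\tau/N_\tau\big).
\end{equation}
First note that if $i^*$ is active, then
\begin{equation}\label{eq:D}
D_{\tau+1}\le4\bar\epsilon_\tau+4\rho_\tau.
\end{equation}
For $\bar\epsilon_\tau>0$ this follows from Lemma~\ref{lem:prop}(iii). For $\bar\epsilon_\tau=0$, that lemma gives $D_{\tau+1}\le\Delta_{\min}/2+2\rho_\tau$. Then \eqref{eq:D} follows because $D_{\tau+1}$ is either $0$ or at least $\Delta_{\min}$.

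\textbf{Case 1: $i^*$ is promoted.} Then $\bar\epsilon_{\tau+1}\le\bar\epsilon_\tau/8$. By \eqref{eq:D}, $\Phi_{\tau+1}\le8\bar\epsilon_\tau+4\rho_\tau\le\Phi_\tau/4+4\rho_\tau$.

\textbf{Case 2: $i^*$ survives and is not promoted.} By \eqref{eq:D}, $\Phi_{\tau+1}\le36\bar\epsilon_\tau+4\rho_\tau$. If $i^*$ is coarse, then $\bar\epsilon_\tau\le G_\tau/N_\tau$. If it is not coarse and $\bar\epsilon_\tau>0$, then $144\bar\epsilon_\tau\ge\Delta_{\min}$, so $144\bar\epsilon_\tau<\psi_\tau$. This gives $36\bar\epsilon_\tau\le\Phi_\tau/4+\rho_\tau/2$, which also holds when $\bar\epsilon_\tau=0$.

\textbf{Case 3: $i^*$ is deactivated.} Lemma~\ref{lem:prop}(ii) gives $\bar\epsilon_\tau\le\rho_\tau$. By \eqref{eq:D}, $\Phi_{\tau+1}=O(\rho_\tau)$.

\textbf{Case 4: $i^*\in\cB(\tau)$.} Here $\bar\epsilon_{\tau+1}=\bar\epsilon_\tau$. By Lemma~\ref{lem:prop}(iii), we always have $\Phi_{\tau+1}\le\Phi_\tau+8\rho_\tau$, and we have $\Phi_{\tau+1}\le\Phi_\tau/4+2\rho_\tau$ if $i^*$ is reactivated. Put $x=\Phi_\tau/128-3\rho_{\tau-1}$. If $x\le64\rho_\tau$, then $\Phi_\tau=O(\rho_{\tau-1}+\rho_\tau)$, and \eqref{eq:rec} follows. Otherwise, by Lemma~\ref{lem:prop}(iv), every accurate test of $i^*$ that fails has corruption rate at least $x$. By Lemma~\ref{lem:audit}(ii), $i^*$ is reactivated unless $I_\tau=1$. This proves \eqref{eq:rec}.

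Let $\phi_\tau=\chi_{\tau-1}N_\tau\Phi_\tau$, which is determined at the start of epoch $\tau$. Multiplying \eqref{eq:rec} by $\chi_\tau N_{\tau+1}=2\chi_\tau N_\tau$ gives
\[
\phi_{\tau+1}\le\big(\tfrac12+2I_\tau\big)\phi_\tau+O\big(N_\tau\rho_{\tau-1}+N_\tau\rho_\tau+\chi_\tau G_\tau\big).
\]
The error terms sum to $O(\Gamma)$ by \eqref{eq:rho} and Lemma~\ref{lem:G}. Also $\phi_1\le33N_1=O(\lambda H)$. By Lemma~\ref{lem:audit}, $\E[(\frac12+2I_\tau)\phi_\tau]\le\frac34\E[\phi_\tau]$, and $I_\tau=0$ on perfect runs. Hence $\sum_\tau\E[\phi_\tau]=O(\E[\Gamma])$, and $\sum_\tau\phi_\tau=O(\Gamma)$ on perfect runs. Finally, $\Psi\le\sum_\tau\phi_\tau+2\sum_\tau N_\tau\rho_\tau$.
\end{proof}

Define $R^{\rm sur}$, $R^{\rm de}$ and $R^{\rm re}$ as $\sum_\tau\chi_\tau\sum_in_i(\tau)\Delta_i$, where $i$ ranges respectively over the arms that survive, are deactivated, and are reactivated at the end of epoch $\tau$.

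\begin{lemma}\label{lem:expl}
We have $\E[R^{\rm sur}+R^{\rm de}]=O(\E[\Gamma])$, and $R^{\rm sur}+R^{\rm de}=O(\Gamma)$ on perfect runs.
\end{lemma}
\begin{proof}
\textbf{Survivors.} Let $\chi_\tau=1$. A survivor with $\Delta_i>2\psi_\tau$ has $\Delta_i\le34\epsilon_i$ by Lemma~\ref{lem:prop}(i). It also has $\Delta_i\ge\max\{\psi_\tau,\Delta_{\min}\}$, so it is coarse. The other survivors contribute at most $2N_\tau\psi_\tau$. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:sur}
R^{\rm sur}\le2\Psi+34\sum_\tau\chi_\tau G_\tau=O(\Psi+\lambda H).
\end{equation}

\textbf{Deactivations.} An arm that is active in epoch $\tau\ge2$ either survived epoch $\tau-1$ or was reactivated at its end. In the first case its quota grew by a factor of at most $64$, and in the second it did not change. Since $\chi_\tau\le\chi_{\tau-1}$,
\begin{equation}\label{eq:de}
R^{\rm de}\le K\lambda+64R^{\rm sur}+R^{\rm re}.
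\end{equation}

\textbf{Reactivations.} Suppose that arm $i$ is deactivated at the end of epoch $\tau_0$ and next reactivated at the end of epoch $\tau_1$, with $\chi_{\tau_1}=1$. Its quota is constant on $[\tau_0,\tau_1]$. We claim that
\begin{equation}\label{eq:spell}
\Delta_i\le\frac{\Delta_i}{\lambda}\sum_{\tau=\tau_0+1}^{\tau_1}Z_i(\tau)+576\sum_{\tau=\tau_0}^{\tau_1}\psi_\tau .
\end{equation}
This is immediate if $\psi_\tau\ge\Delta_i/4$ for some $\tau\in[\tau_0,\tau_1]$. Otherwise $\Delta_i>0$, and Lemma~\ref{lem:prop}(ii) at $\tau_0$ gives $\epsilon_i\le\Delta_i/10$. By Lemma~\ref{lem:prop}(iv), every accurate test of $i$ that passes during the spell has corruption rate at least $\Delta_i/4$. The account reached $\lambda$, so Lemma~\ref{lem:audit}(i) gives
\[
\lambda\le\sum_{\tau=\tau_0+1}^{\tau_1}\big(Z_i(\tau)+1152\lambda\rho_\tau/\Delta_i\big).
\]
As $2\rho_\tau\le\psi_\tau$, this implies \eqref{eq:spell}.

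Multiply \eqref{eq:spell} by $n_i$ and sum over the reactivations counted in $R^{\rm re}$. The intervals $[\tau_0,\tau_1]$ of one arm are disjoint, and $\sum_{i\in[K]}n_i(\tau)\le N_\tau$. Therefore
\[
R^{\rm re}\le576\Psi+\sum_{\tau_0}\chi_{\tau_0}\sum_{i\in\cA(\tau_0)\setminus\cS(\tau_0)}n_i(\tau_0)\Delta_i\cdot\frac1\lambda\sum_{\tau}Z_i(\tau).
\]
Here the innermost sum runs over the spell of $i$ that starts in epoch $\tau_0+1$, whether or not it ends in a reactivation. A spell has at most $L$ epochs, and whether an epoch belongs to it is known at the start of that epoch. So, given the history through epoch $\tau_0$, the innermost sum has mean at most $171\kappa L\le\lambda/2$. Thus
\[
\E[R^{\rm re}]\le576\,\E[\Psi]+\tfrac12\E[R^{\rm de}].
\]
On perfect runs $Z_i(\tau)\le171\kappa$, so the same inequality holds without expectations. All these quantities are bounded. Substituting into \eqref{eq:de}, and then using \eqref{eq:sur} and Lemma~\ref{lem:inc}, proves the lemma.
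\end{proof}

\subsection{Expected regret}

Let $\widetilde R_v$ be the sum over $t\le T$ of the conditional mean of $\Delta_{i_v(t)}$ given the past. Then $\E[R_{v,T}]=\E[\widetilde R_v]$ and $\widetilde R_v\le T$. Let $\mathcal E$ be the event that all main tests are accurate. By Lemma~\ref{lem:conc},
\[
\PP(\mathcal E^c)\le2(K+1)Le^{-\lambda/4}\le K/(VT).
\]
So $\mathcal E^c$ contributes at most $K/V=O(H/V)$ to each $\E[\widetilde R_v]$.

On $\mathcal E$, all $\chi_\tau$ equal $1$. Task $0$ and the default pulls contribute at most $\sum_\tau\ell_\tau D_\tau\le128\Psi/V$ to each $\widetilde R_v$. The main tests of active arms contribute at most $R^{\rm sur}+R^{\rm de}$ to $\sum_v\widetilde R_v$. A ladder test of weight $a$ has size $an_i/\lambda$, and a spell spends weight less than $7\lambda$. So the audits contribute at most $7R^{\rm de}$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:total}
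\sum_v\widetilde R_v\le128\Psi+8(R^{\rm sur}+R^{\rm de}).
\end{equation}
Lemmas~\ref{lem:inc} and~\ref{lem:expl} give $\E[R_T]=O(\E[\Gamma])$, which is the first claim of (a).

Now let $g=V$. Every main test and every joint test is then shared equally by all agents. In one spell, the joint ladders spend weight less than $3\lambda$. The solo ladders of one agent spend less than $6\lambda/V$, because the agent starts one only when it has spent less than $2\lambda/V$. So on $\mathcal E$,
\[
V\widetilde R_v\le128\Psi+10(R^{\rm sur}+R^{\rm de}).
\]
This proves the second claim of (a).

\subsection{High probability regret}

A ladder has at most $8q(2\lambda)$ tests, and each arm has at most $V+1$ ladders per epoch. By \eqref{eq:q} and $2\lambda/\kappa\le800L+V$, the total number of tests is bounded by a fixed polynomial in $VKL$. By Lemma~\ref{lem:conc} and \eqref{eq:ak}, each test is inaccurate with conditional probability at most $2e^{-\kappa/8}$. So for $\kappa=c\ln(VKL/\delta)$ with $c$ large, the run is perfect with probability at least $1-\delta/2$. On a perfect run, \eqref{eq:total} and Lemmas~\ref{lem:inc} and~\ref{lem:expl} give $\sum_v\widetilde R_v=O(\Gamma)$.

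Given the past, the agents choose their arms independently, and $e^\Delta\le1+2\Delta$ for $\Delta\in[0,1]$. Therefore $\E\exp(R_T-2\sum_v\widetilde R_v)\le1$, and $R_T\le2\sum_v\widetilde R_v+\ln(2/\delta)$ with probability at least $1-\delta/2$. Finally, $\kappa\ge\ln V$ gives $\lambda=O(\kappa\log T)$ and $J\le2$. This proves (b). \qed

\end{document}
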